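# The Sharp Concavity Threshold of the Multivariate Normal Distribution Function in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prékopa showed that the $r$-variate standard normal distribution function is concave where all its arguments are at least $\sqrt{r-1}$. We study the smallest number $t_r$ that can replace $\sqrt{r-1}$ for all correlation matrices. For every $r\ge2$ we prove that $t_r$ exceeds the threshold of $r$ independent variables and is at most that of $r+1$ independent variables. For all sufficiently large $r$ we determine $t_r$ exactly. The regular simplex gives the unique worst correlation matrix, and $t_r$ is the mode of the largest component of the corresponding normal vector. We also find $t_2$, for which the simplex is not extremal.

## 1 Introduction

Our starting point is the probabilistic constrained problem

$$\min c^Tx\quad\text{subject to}\quad P(Tx\ge\xi)\ge p_0,\quad x\in X,\tag{1.1}$$

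where $X$ is a polyhedron and $\xi$ is an $r$-variate normal vector with standard components and correlation matrix $R=(\rho_{ij})$, possibly singular. Let $F(z)=F(z;R)$ be the distribution function of $\xi$. Let $\varphi$ and $\Phi$ be the univariate standard normal density and distribution function.

Prékopa (1998) approximates (1.1) by problems that contain sums of marginal distribution functions. A sum of logconcave functions need not be logconcave, so one needs to know where these functions are concave. Put

$$t(R)=\inf\{t:\ F(\cdot\,;R)\text{ is concave on }\{z\ge t\mathbf 1\}\},\qquad t_r=\sup_Rt(R).\tag{1.2}$$

Theorem 5.1 of Prékopa (1998) states that $t_r\le\sqrt{r-1}$. It is proved there for $r=2$, and in Prékopa (2001) in general.

A better bound follows from the inequality of Ehrhard (1983), by which $\Phi^{-1}\circ F$ is concave. Hence $F$ is concave on $\{F\ge1/2\}$; see Fogarty (2026) for a recent use of this argument. Let $R^*$ be the correlation matrix of the regular simplex, with all $\rho_{ij}=-1/(r-1)$. Mulgund (2026) proved that $F(t\mathbf 1;R)\ge F(t\mathbf 1;R^*)$ for all $t$ and $R$. Thus $t_r$ is at most the *median* of $\max_i\xi_i$ under $R^*$. This is the best bound that we can extract from the literature. Neither result is used below.

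Let $\theta_n$ be the unique root of $n\varphi(t)=t\Phi(t)$. The threshold of $r$ independent variables is $\theta_{r-1}$. In Section 3 we prove

$$\theta_{r-1}<t_r\le\theta_r\qquad\text{for every }r\ge2.\tag{1.3}$$

For example, $2.37<t_{100}<2.38$, while $\sqrt{99}>9.9$. In Section 5 we prove that, for all sufficiently large $r$, the number $t_r$ equals the *mode* of $\max_i\xi_i$ under $R^*$, and that no other matrix attains it. The probability $F(t_r\mathbf 1;R^*)$ tends to $1/e$, so this threshold is out of the reach of the median argument. We do not compute how large $r$ must be.

## 2 Bounding Schemes

In this section $R$ is nonsingular. Put $\lambda=\varphi/\Phi$, $Y(s)=s+\lambda(s)$ and

$$m(s)=1/\lambda(s)=\int_0^\infty e^{sa-a^2/2}da .$$

Then $\lambda'=-\lambda Y$ and $m'=1+sm=Ym$, and $m,m'$ are increasing and logconvex. The function $\lambda Y$ is decreasing with values in $(0,1)$ (Sampford (1953)). Hence $Y$ is positive and increasing, and

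$$\lambda(s)\le\lambda(t)e^{-Y(t)(s-t)}.\tag{2.1}$$

We use two classical facts: marginals of logconcave functions are logconcave (Prékopa (1973)), and $\partial F/\partial\rho_{ij}=\partial_i\partial_jF$ (Plackett (1954)).

For a set $I$ of indices let $F_I=(\prod_{i\in I}\partial_i)F$. We have $F_I=\varphi_IG_I$, where $\varphi_I$ is the density of $\xi_I$ at $z_I$ and $G_I=P(\xi_l\le z_l,\ l\notin I\mid\xi_I=z_I)$. Differentiation in a direction $h$ gives

$$\partial_hF_I=-(h_I^TR_I^{-1}z_I)F_I+\sum_{l\notin I}(h_l-h_I^TR_I^{-1}R_{Il})F_{I\cup l}.\tag{2.2}$$

Let $H$ be the Hessian of $F$, let $\Lambda$ be its largest eigenvalue, and put $\Gamma=\mathbf 1^TH\mathbf 1$. We need an elementary auxiliary fact.

**Lemma 2.1** *If $\Lambda(z)\le0$, then $F$ is concave on $\{z'\ge z\}$.*

**Proof:** Since $F_k$ is logconcave, $\partial_k(h^THh)=\partial_h^2F_k\le(Hh)_k^2/F_k$. Take for $h$ a unit eigenvector belonging to $\Lambda$. The locally Lipschitz function $\Lambda$ then satisfies $\partial_k\Lambda\le\Lambda^2/F_k$ almost everywhere on each line in the $k$th coordinate direction. By Gronwall's inequality it stays nonpositive when $z_k$ increases. □

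Choose unit vectors $v_i\in\mathbb R^r$ with Gram matrix $R$, and write $\xi_i=\langle v_i,x\rangle$ with $x$ standard normal. Fix $z$. Let $\mu$ be the law of $x$ conditioned on $K=\{x:\xi\le z\}$, with expectation $\mathbb E$ and barycenter $b$. Let $\sigma_i$ be the surface measure on the $i$th facet of $K$, weighted by the density of $\mu$. Its mass is $p_i=F_i/F$. Green's formula reads

$$\mathbb E[\partial_au-\langle a,x\rangle u]=\sum_j\langle a,v_j\rangle\int u\,d\sigma_j.\tag{2.3}$$

In particular $b=-\sum p_iv_i$. Put

$$\beta_i=-\langle v_i,b\rangle,\qquad y_i=z_i+\beta_i=\mathbb E(z_i-\xi_i)>0 .$$

Then $\sum p_i\beta_i=|b|^2$. If $h_i=\langle a,v_i\rangle$, then

$$F(z-h)=F(z)e^{-|a|^2/2}\,\mathbb Ee^{\langle a,x\rangle}.\tag{2.4}$$

Logconcavity of $F$ therefore gives $\operatorname{Var}_\mu\xi_i\le1$ and $\mu(\pm(\xi_i-\mathbb E\xi_i)>s)\le e^{-s^2/2}$ for $s\ge0$.

Under $\mu$ the variable $\xi_i$ has a density $\nu=\varphi e^{-U}$ on $(-\infty,z_i]$, where $U$ is smooth and convex and $\nu(z_i)=p_i$. We have

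$$y_i\le Y(s)\qquad\text{if }\lambda(s)=p_i.\tag{2.5}$$

Indeed, the logarithm of the ratio of the densities $\nu(z_i-d)$ and $\varphi(s-d)/\Phi(s)$, $d\ge0$, is concave and vanishes at $0$. Their difference can only change sign from $+$ to $-$, so the first has the smaller mean.

For any density $\nu=\varphi e^{-U}$ with smooth convex $U$, on an interval with left endpoint $a_0\ge-\infty$, put

$$N(a)=\int_{a_0}^a\nu,\qquad Z(a)=\frac1{N(a)}\int_{a_0}^aN,\qquad\omega(a)=\int_{a_0}^aU''N .$$

Here $a-Z(a)$ is the mean of $\nu$ conditioned to $(a_0,a]$, and $Z$ is nondecreasing by logconcavity. Integrating $\nu'=-(a+U')\nu$ gives

$$\omega+\nu(a_0)=\nu-N(\nu'/\nu+Z).\tag{2.6}$$

Since $Z'=1-Z\nu/N$, it follows that $(Z\nu)'\le(1-Z^2-Z\omega/N)\nu$. Using $2Zuu'\le Z^2u^2+u'^2$, we obtain for bounded smooth $u$

$$Z(a)\nu(a)u(a)^2+\int_{a_0}^a\frac{Z\omega}Nu^2\nu\le\int_{a_0}^a(u^2+u'^2)\nu.\tag{2.7}$$

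Let $\mathcal W$ be the Sobolev space on $K$ with inner product $(u_1,u_2)=\mathbb E[u_1u_2+\langle\nabla u_1,\nabla u_2\rangle]$ and norm $\|\cdot\|$. Restrictions of functions in $C_c^\infty(\mathbb R^r)$ are dense in it. The next lemma defines traces and extends (2.3) to $\mathcal W$. For a Gaussian trace theorem of a different form see Livshyts (2021).

**Lemma 2.2** *For $u\in\mathcal W$ we have $y_i\int u^2d\sigma_i\le\|u\|^2$.*

**Proof:** We use the localization method of Lovász and Simonovits (1993), in the following form due to Fradelizi and Guédon (2004). Let $g_1,g_2$ be continuous on a compact convex set. Among logconcave probability measures on this set with $\int g_1\ge0$, the maximum of $\int g_2$ is attained at a point mass or at a measure with logaffine density on a segment.

Let $u\in C_c^\infty$, $d=z_i-\xi_i$ and $0<\varepsilon<y'<y_i$. Let $\vartheta$ be a continuous probability density supported in $(0,\varepsilon)$. On the intersection of $K$ with a large ball take

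$$g_1=(d-y')e^{-|x|^2/2},\qquad g_2=[(y'-\varepsilon)\vartheta(d)u^2-u^2-|\nabla u|^2]e^{-|x|^2/2}.$$

The uniform measure satisfies $\int g_1\ge0$. Consider a maximizing measure as above. If $d$ is constant on its support, then $d\ge y'$ and $g_2\le0$ there.

Otherwise parametrize the segment by arc length $a$, so that $d$ has slope $-k$ with $0<k\le1$. Together with the Gaussian factor, the measure has a density $\nu$ to which (2.7) applies, and the $\nu$-mean of $d$ is at least $y'$. Where $d<\varepsilon$ we therefore have $kZ\ge y'-\varepsilon$. Integrating (2.7) against $k\vartheta(d)\,da$, which has mass at most $1$, gives $\int g_2\le0$.

Hence $(y'-\varepsilon)\mathbb E[\vartheta(d)u^2]\le\|u\|^2$. Let $\varepsilon\to0$ and $y'\to y_i$. □

By Lemma 2.2 there is a unique $f_i\in\mathcal W$ such that

$$(f_i,u)=\int u\,d\sigma_i\qquad\text{for all }u\in\mathcal W.\tag{2.8}$$

Testing with its negative part shows that $f_i\ge0$. It is a nonzero solution of $\operatorname{tr}\nabla^2f-\langle x,\nabla f\rangle=f$, so it is smooth and positive inside $K$. Define

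$$B_i=2\mathbb E\,\partial_{v_i}f_i-z_ip_i,\qquad B=\sum_iB_i .$$

The next proof follows the $L^2$ method of Cordero-Erausquin, Fradelizi and Maurey (2004). For its use with boundary terms see Kolesnikov and Milman (2016).

**Lemma 2.3** *For every $h$ we have $(\partial_h\log F)^2\le-B\,\partial_h^2\log F$.*

**Proof:** Let $\mathbf f=\sum f_iv_i$. By (2.8), (2.3) and $(f_i,\xi_i)=z_ip_i$,

$$\|\mathbf f\|^2=\sum_{i,j}\rho_{ij}\int f_i\,d\sigma_j=\sum_i\mathbb E[\partial_{v_i}f_i-\xi_if_i]=B.$$

Write $h_i=\langle a,v_i\rangle$ and $V=\operatorname{Var}_\mu\langle a,x\rangle$. By (2.4), $\partial_h\log F=-\langle a,b\rangle$ and $-\partial_h^2\log F=|a|^2-V$.

Let $\psi\ge0$ be smooth and convex with zero set $K$. Let $\mu_n$ have density proportional to $e^{-|x|^2/2-n\psi}$ and barycenter $b_n$, and put $L_n=\operatorname{tr}\nabla^2-\langle x+n\nabla\psi,\nabla\rangle$. The space $L_nC_c^\infty$ is dense among the functions of mean zero in $L^2(\mu_n)$ (Cordero-Erausquin, Fradelizi and Maurey (2004)). Choose $\phi_n\in C_c^\infty$ so that $L_n\phi_n+\langle a,x-b_n\rangle$ has $L^2(\mu_n)$ norm at most $1/n$. Integration by parts and Bochner's formula give

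$$\int\partial_a\phi_n\,d\mu_n\to V,\qquad\int(|\nabla\phi_n|^2+|\nabla^2\phi_n|^2)\,d\mu_n\le\int(L_n\phi_n)^2d\mu_n\to V.$$

Since $\mu=\mu_n(\cdot\mid K)$ and $\mu_n(K)\to1$, the fields $\mathbf u_n=a-\nabla\phi_n$ satisfy $\limsup\|\mathbf u_n\|^2\le|a|^2-V$. By (2.8) and (2.3),

$$(\mathbf f,\mathbf u_n)=-\langle a,b\rangle-\mathbb EL_n\phi_n\to-\langle a,b\rangle .$$

The Cauchy–Schwarz inequality finishes the proof. □

We now bound each $B_i$, keeping two remainder terms for Section 5.

**Lemma 2.4** *Fix $i$ and $s\in\mathbb R$. Put $c=\lambda(s)/y_i$, define $w$ by $f_i=cm(w)$, and let*

$$D_i=\mathbb E[cm'(w)|\nabla w-v_i|^2],\qquad\delta_i=p_i/y_i-\int f_i\,d\sigma_i .$$

*Then $\int(y_if_i-1)^2d\sigma_i\le y_i\delta_i$ and*

$$B_i+D_i+\frac{y_i\delta_i}{Y(s)}\le\frac{\lambda(s)}{y_i}+p_i(s-z_i).\tag{2.9}$$

**Proof:** We drop the index. The first assertion follows by expanding the square, since $y\int f^2d\sigma\le\|f\|^2=\int f\,d\sigma$.

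Define $w_\varepsilon$ by $f+\varepsilon=cm(w_\varepsilon)$. It is a Lipschitz function of $f$, so it may be used in (2.8). As $cm'(w_\varepsilon)=c+(f+\varepsilon)w_\varepsilon$, we obtain

$$2\mathbb E\,\partial_vf+\mathbb E[cm'(w_\varepsilon)|\nabla w_\varepsilon-v|^2]=\mathbb E[cm'(w_\varepsilon)(1+|\nabla w_\varepsilon|^2)]=c+\varepsilon\mathbb Ew_\varepsilon+\int w_\varepsilon\,d\sigma .$$

Convexity of $m$ gives $w_\varepsilon\le s+(y(f+\varepsilon)-1)/Y(s)$. Insert this on the right, let $\varepsilon\to0$ and use Fatou's lemma. □

## 3 The Use of the Bounds in Arbitrary Dimension

From now on $\alpha=r\lambda(t)/t$. For $t>0$, the inequality $\alpha\le1$ is equivalent to $t\ge\theta_r$.

**Theorem 3.1** *Let $r\ge3$ and $t\ge\theta_r$. For every correlation matrix, $F^{1/\alpha}$ is concave on $\{z\ge t\mathbf 1\}$. In particular $F$ is concave there.*

**Proof:** By continuity we may assume that $R$ is nonsingular. Let $z\ge t\mathbf 1$. Since $\lambda(0.9)=0.326\ldots$, we have $t\ge0.9$. The proof has three steps, and the first two use no other property of $t$.

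(1) We claim that for every $s$

$$\lambda(s)(Y(s)-t)\le\frac2\pi\,\frac{\lambda(t)}{Y(t)}.$$

For $s\le0$ the left side is negative, as $Y(0)<0.8$. For $0\le s\le t$ write it as $\lambda(s)Y(s)(1-t/Y(s))$, and use $\lambda(0)Y(0)=2/\pi$ and $Y(s)\le Y(t)$. For $s\ge t$, inequality (2.1) bounds it by

$$\lambda(t)e^{-Y(t)(s-t)}(s-t+\lambda(t))\le\frac{\lambda(t)}{Y(t)}e^{\lambda(t)Y(t)-1}.$$

Here $\lambda(t)Y(t)<1/2$ and $e^{-1/2}<2/\pi$, which proves the claim.

By (2.5) the claim bounds each $p_i\beta_i$. Summing, we see that $\ell=|b|/t>0$ satisfies

$$\ell^2\le\frac{2\alpha}{\pi tY(t)}.\tag{3.1}$$

(2) Suppose that $\ell<1$. Apply Lemma 2.4 with

$$s_i=t-\frac{\beta_i\operatorname{artanh}\ell}{\ell\,tY(t)}.$$

The function $\beta\mapsto\exp(\beta\operatorname{artanh}\ell/(\ell t))/(1+\beta/t)$ is convex for $|\beta|\le\ell t$, and equals $(1-\ell^2)^{-1/2}$ at both endpoints. Since $|\beta_i|\le\ell t$ and $z_i\ge t$, formulas (2.9), (2.1) and $\sum p_i\beta_i=\ell^2t^2$ yield

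$$\begin{aligned}B+\sum_i\Big(D_i+\frac{y_i\delta_i}{Y(s_i)}\Big)&\le\sum_i\Big(\frac{\lambda(s_i)}{t+\beta_i}+p_i(s_i-t)\Big)\\&\le\frac\alpha{\sqrt{1-\ell^2}}-\frac t{Y(t)}\,\ell\operatorname{artanh}\ell.\end{aligned}\tag{3.2}$$

(3) Now use $\alpha\le1$. Then $t/Y(t)\ge r/(r+1)\ge3/4$, and (3.1) gives $\ell^2<0.6$. The quotient

$$\frac{(1-\ell^2)^{-1/2}-1}{\ell\operatorname{artanh}\ell}$$

is increasing, because the quotients $(2n-1)\binom{2n}n4^{-n}$ of the Taylor coefficients are increasing. At $\ell^2=0.6$ it equals $0.727\ldots<3/4$. Hence $B\le\alpha$. By Lemma 2.3 the Hessian of $F^{1/\alpha}$ is negative semidefinite. □

**Theorem 3.2** *For every $r\ge2$ we have $t(\mathrm{Id})=\theta_{r-1}<t_r\le\theta_r$. Moreover,*

$$t_2=\Big(\max_{u>0}u\lambda(u)\Big)^{1/2}=0.5427\ldots$$

**Proof:** If all correlations are equal, then $H(t\mathbf 1)$ has equal row sums and nonnegative off-diagonal entries, so $\Lambda=\Gamma/r$. In the independent case

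$$\Gamma(t\mathbf 1;\mathrm{Id})=r\Phi(t)^r\lambda(t)\big((r-1)\lambda(t)-t\big),\tag{3.3}$$

and Lemma 2.1 gives $t(\mathrm{Id})=\theta_{r-1}$.

At $R=\mathrm{Id}$ we have $\partial\Gamma/\partial\rho_{12}=\chi''(t)$, where $\chi=\varphi^2\Phi^{r-2}$. At $t=\theta_{r-1}$ a direct calculation gives $\chi''/\chi=2\lambda Y-2<0$. A small negative $\rho_{12}$ thus makes $\Gamma$ positive, and $t_r>\theta_{r-1}$.

For $r\ge3$ the upper bound is Theorem 3.1. For $r=2$ the derivative of $F(t\mathbf 1)$ is $2\varphi(t)\Phi(at)$, with $a=\sqrt{(1-\rho_{12})/(1+\rho_{12})}$. For $t>0$, therefore, $\Gamma\le0$ means $at\lambda(at)\le t^2$. Lemma 2.1 gives the value of $t_2$, which is less than $\theta_2=0.76\ldots$ □

For $r=2$ the simplex is not extremal, since $t(R^*)=0$.

## 4 The Use of Normal Comparison for Weakly Correlated Variables

In Sections 4 and 5, $r$ is large, $\theta_{r-1}\le t\le\theta_r$, and everything is evaluated at $z=t\mathbf 1$. We write $\tilde O(A)$ for a quantity bounded in absolute value by $t^CA$, with $C$ independent of $r,t,R$ and the indices. Constants in conclusions may depend on constants in hypotheses. We have

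$$t\sim\sqrt{2\log r},\qquad r\varphi(t)=t+\tilde O(1/r),\qquad g:=\Phi(t)^r\to1/e .$$

Call $R$ *admissible* if

$$\sum_{i\ne j}\rho_{ij}^2=\tilde O(1),\qquad\mathbf 1^TR\mathbf 1=\Big|\sum v_i\Big|^2=\tilde O(1),\tag{4.1}$$

$$\rho_{ij}\le O(t^{-2}\log t)\qquad(i\ne j).\tag{4.2}$$

These conditions are preserved along segments, and (4.1) implies that $R$ has operator norm $\tilde O(1)$.

Call $R$ *flat* if it is admissible and $|\rho_{ij}|\le r^{-1/5}$ for $i\ne j$. The principal submatrices of order at most $7$ are then nonsingular. By (2.2), the derivatives of $F$ of order at most $6$ extend continuously to singular flat matrices such as $R^*$.

Let $V$ be a subspace of dimension at most $6$. Condition the standard normal vector $x$ on its projection to $V$ being $a$, where $|a|=O(t)$. Then $\xi_k$ has mean $d_k=\langle v_k,a\rangle$ and variance $1-n_k$, where $n_k$ is the squared length of the projection of $v_k$. Call $k$ *ordinary* if $n_k\le t^{-8}$ and $|\rho_{kl}|\le t^{-2}$ for all $l\ne k$.

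**Lemma 4.1** *Assume (4.1). All but $\tilde O(1)$ indices are ordinary. If $J$ consists of ordinary indices and $r-|J|=\tilde O(1)$, then $\sum_Jn_k$ and $\sum_Jd_k$ are $\tilde O(1)$, and the conditional probability of $\{\xi_k\le t,\ k\in J\}$ is $g+\tilde O(1/r)$.*

**Proof:** The first assertions follow from (4.1) and

$$\sum n_k\le6\|R\|,\qquad d_k^2\le|a|^2n_k,\qquad\Big|\sum d_k\Big|\le|a|\Big|\sum v_k\Big| .$$

For $k\in J$ the standardized thresholds are $t-d_k+\tilde O(n_k)$, and they are also $t+O(1/t)$. By Taylor's formula the product of the marginal probabilities is $g+\tilde O(1/r)$.

The conditional correlations are $O(|\rho_{kl}|+\sqrt{n_kn_l})$. Each is $O(t^{-2})$, and their absolute sum is $\tilde O(r)$. As in Berman (1964), scale them to zero and use Plackett's formula. The bivariate densities that occur are $\tilde O(r^{-2})$, so the probability changes by $\tilde O(1/r)$. □

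Let $\phi(\rho)=e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$ be the bivariate normal density at $(t,t)$, and put

$$q(\rho)=-\frac{2g\phi(\rho)}{1+\rho}\Big(1+\frac{2\rho t^2}{1+\rho}\Big).$$

**Lemma 4.2** *Let $R$ be flat, or admissible with $R\succeq r^{-30}\mathrm{Id}$.*

*(a) For $1\le|I|\le6$ we have $\varphi_I=\tilde O(r^{-|I|})$ and $F_I=g\varphi_I+\tilde O(r^{-|I|-1})$.*

*(b) The components of $H\mathbf 1$ are $\tilde O(r^{-2})$, and $H=g\varphi(t)^2(\mathbf 1\mathbf 1^T-r\,\mathrm{Id})+M$, where $M$ has absolute row sums $\tilde O(r^{-3/2})$.*

*(c) If all $h_k=1+\tilde O(1/r)$, then $\partial_h^2F_{ij}=q(\rho_{ij})+\tilde O(r^{-3})$ for $i\ne j$.*

**Proof:** Put $a_I=\mathbf 1^TR_I^{-1}\mathbf 1$ and $c_0=10^{-4}$. Suppose that $u^TR_Iu<c_0$ for a unit vector $u$. By (4.2) the vector $\bar u=(|u_i|)$ satisfies $\bar u^TR_I\bar u\le2c_0$. Therefore

$$a_I\ge\frac{(\mathbf 1^T\bar u)^2}{\bar u^TR_I\bar u}\ge\frac1{2c_0},\qquad F_I\le\varphi_I\le r^{90}e^{-t^2/(4c_0)}\le r^{-2000}.$$

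All coefficients below are $O(r^{100})$, so such sets and their supersets are negligible. We may assume that $R_I\succeq c_0\mathrm{Id}$.

Replacing the positive off-diagonal entries of $R_I$ by zero changes it by $o(1)$. The result is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries and diagonal at least $1$. Hence the components of $R_I^{-1}\mathbf 1$ are positive and bounded.

Given $\xi_I=t\mathbf 1$, each $\xi_l$ with $l\notin I$ thus has mean $d_l=t\mathbf 1^TR_I^{-1}R_{Il}\le O(t^{-1}\log t)$ and variance at most $1$. Its density at $t$ and its probability of exceeding $t$ are both $\tilde O(1/r)$. Successive conditioning gives the bound on $\varphi_I$. Lemma 4.1, with a union bound over the indices that are not ordinary, gives $G_I=g+\tilde O(1/r)$. This proves (a).

Let a prime denote differentiation along $t\mapsto t\mathbf 1$. By (2.2),

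$$F_I'=-a_ItF_I+\sum_{l\notin I}(1-d_l/t)F_{I\cup l},\tag{4.3}$$

where $d_l/t$ does not depend on $t$. For ordinary $l$,

$$\begin{aligned}\varphi_{I\cup l}&=\varphi_I\varphi(t)\big(1+td_l+\tilde O(n_l)\big),\\ a_{I\cup l}&=a_I+\frac{(1-d_l/t)^2}{1-n_l}=a_I+1-\frac{2d_l}t+\tilde O(n_l).\end{aligned}$$

Summing by Lemma 4.1, and bounding the other $\tilde O(1)$ terms by (a), we get

$$F_I'=g\varphi_I(1-a_I)t+\tilde O(r^{-|I|-1})\qquad(|I|\le3).$$

For $|I|=1$ this is the estimate of $H\mathbf 1$. By (a), $M_{ij}=\tilde O(r^{-2}|\rho_{ij}|+r^{-3})$ for $i\ne j$. Together with (4.1) and $M\mathbf 1=H\mathbf 1$, this proves (b).

Differentiate (4.3) for $I=\{i,j\}$ and sum in the same way. The result is

$$F_I''=g\varphi_I\big(-a_I-a_I(1-a_I)t^2-a_It^2\big)+\tilde O(r^{-3}).$$

Since $a_I=2/(1+\rho_{ij})$, this is (c) for $h=\mathbf 1$. Two applications of (2.2) give $\sum_{k,l}|\partial_k\partial_lF_{ij}|=\tilde O(r^{-2})$, and (c) follows in general. □

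With $k=\rho t^2/(1+\rho)$ we have

$$q(\rho)/q(0)=e^k(1+2k)(1+\rho)^{-3/2}(1-\rho)^{-1/2}.$$

For $0\le\rho\le1/2$ this is at least $1+\rho$, since $k\ge5\rho/2$. For $\rho<0$ it is at most $1+\rho$, since $k\le t^2\log(1+\rho)$. Also $q(0)=-2g\varphi(t)^2$. In the range (4.2), the function $\kappa(\rho)=\int_0^\rho(q(0)-q)$ therefore satisfies

$$\kappa(\rho)\ge r^{-2}\rho^2,\qquad\kappa'(\rho)=\tilde O(r^{-2}|\rho|).\tag{4.4}$$

Suppose that Lemma 4.2(c) applies along the segment from $R$ to $\bar R$. Plackett's formula gives

$$\begin{aligned}h^T(H(\bar R)-H(R))h={}&\frac{q(0)}2\mathbf 1^T(\bar R-R)\mathbf 1+\sum_{i<j}\big(\kappa(\rho_{ij})-\kappa(\bar\rho_{ij})\big)\\&+\tilde O(r^{-3})\sum_{i<j}|\bar\rho_{ij}-\rho_{ij}|.\end{aligned}\tag{4.5}$$

Under $R^*$ the density of $\max\xi_i$ is $r\varphi(t)G_{\{1\}}(t\mathbf 1)$, which is strictly logconcave for $t>0$. Its derivative is $\Gamma(R^*)$. Let $\tau_r$ be its mode, so that $\tau_r\le t(R^*)\le t_r$. Applying (4.5) to $\mathrm{Id}$ and $R^*$ and using (3.3), we find

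$$\Gamma(R^*)=gr\lambda(t)\,t(\alpha-1)+\tilde O(r^{-2}).$$

Consequently

$$\tau_r\le t_r\le\theta_r\le\tau_r+\tilde O(r^{-2}).\tag{4.6}$$

The last lemma of this section handles nearly singular matrices. Put $\hat R=(1-r^{-30})R+r^{-30}\mathrm{Id}$.

**Lemma 4.3** *If $R$ is admissible and nonsingular, then $H(\hat R)-H(R)$ has operator norm at most $r^{-10}$.*

**Proof:** By (2.2) it suffices to show that $F_I$ changes by $O(r^{-13})$ for $|I|=1,2$. If $I=\{i,j\}$ and $\rho_{ij}<-0.9$, then $\varphi_I=O(r^{-17})$ for both matrices.

In all other cases $\varphi_I$, and the conditional means and covariances given $\xi_I=t\mathbf 1$, change by $O(tr^{-30})$. The square roots of the two conditional covariance matrices differ in norm by $O(\sqrt t\,r^{-14.5})$. The conditional vectors can thus be coupled to agree within $r^{-14}$ in every component, outside an event of probability $O(r^{-13})$. By (4.2) the conditional means are at most $t/2$, so each component has density at most $1$ near $t$. Hence $G_I$ changes by $O(r^{-13})$. □

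## 5 Extremality of the Regular Simplex

The remainder terms in Lemma 2.4 force every nearly extremal matrix to be admissible.

**Lemma 5.1** *Suppose that $\alpha=1+\tilde O(r^{-2})$, $R$ is nonsingular and $\Lambda>0$. Then $R$ is admissible.*

**Proof:** The proof has five steps.

(1) By Lemma 2.3 we have $B>1$. By (3.1) we have $\ell\to0$, so the right side of (3.2) is at most $\alpha-\ell^2/3$. Therefore

$$|b|,\ y_i-t,\ s_i-t=\tilde O(1/r),\qquad\sum_i(D_i+\delta_i)=\tilde O(r^{-2}).\tag{5.1}$$

If $p_i\le\varphi(t)/4$, then replacing $s_i$ by $s_i+1/t$ lowers the middle expression in (3.2) by at least $(3/4-e^{-1}-o(1))/r$. By Lemma 2.4 this would give $B<1$. So $p_i>\varphi(t)/4$. In the other direction, (2.5) gives $\lambda^{-1}(p_i)\ge t-\tilde O(1/r)$, that is, $p_i\le\varphi(t)(1+\tilde O(1/r))$.

(2) Fix $i$ and drop it from the notation. Use $c,w$ from Lemma 2.4 with $s=s_i$, and put

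$$\zeta=\xi+s-t,\qquad f_0=cm(\zeta),\qquad W=cm'(\zeta),\qquad Q(u)=\|u\|^2-y\int u^2d\sigma .$$

The quadratic form $Q$ is nonnegative by Lemma 2.2. We show that

$$Q(f_0)=\tilde O(D+\delta).\tag{5.2}$$

On the facet $f_0=1/y$. Since $m'$ and $m^2/m'=1/(\lambda Y)$ increase, $f_0^2\le W\le2$ on $K$. The tail bound after (2.4), together with $m''(a)=O(t^2e^{a^2/2})$ on $[0,s]$, gives $\mathbb EW=\tilde O(p)$.

Let $\eta$ be $w-\zeta$ truncated to $[-1/t,1/t]$, and let $\tilde f=cm(\zeta+\eta)\in\mathcal W$. By logconvexity, passing from $\zeta$ to $\zeta+\eta$ multiplies $m$ and $m'$ by $e^{O(t|\eta|)}$. Hence $\mathbb E[W|\nabla\eta|^2]=O(D)$.

The function $(\log(m'\varphi))''=-Y'/Y^2$ is negative and tends to $-1$ at $-\infty$. After multiplication by $e^{-\zeta_+^2/t^2}\in[e^{-2},1]$, the measure $W\mu$ therefore has a density on $K$ whose negative logarithm has Hessian at least $t^{-2}\mathrm{Id}$. The variance inequality of Brascamp and Lieb (1976) bounds its Poincaré constant by $t^2$. Thus there is a constant $\eta_0$ with $\mathbb E[W(\eta-\eta_0)^2]=\tilde O(D)$.

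Lemma 2.2, applied to $f_0(\eta-\eta_0)$, gives $\int(\eta-\eta_0)^2d\sigma=\tilde O(D)$. On the facet $yf=m(w)/m(s)$, so $|\eta|=O(|yf-1|)$, and Lemma 2.4 gives $\int\eta^2d\sigma=\tilde O(\delta)$. Hence $p\eta_0^2=\tilde O(D+\delta)$, and then

$$\mathbb E[W\eta^2]=\tilde O(D+\delta),\qquad\|\tilde f-f_0\|^2=\tilde O(D+\delta).\tag{5.3}$$

By (2.8),

$$Q(\tilde f)=(\tilde f-f,\tilde f)+\int\tilde f(1-y\tilde f)\,d\sigma .$$

The integrand of the first term vanishes almost everywhere on $\{|w-\zeta|\le1/t\}$. Elsewhere $t|\eta|=1$ and $\nabla\tilde f=cm'(\zeta+\eta)v$. Since $-\partial_vw\le|\nabla w-v|^2$, the integrand there is at most a constant times $t^2W\eta^2+cm'(w)|\nabla w-v|^2$. The first term is therefore at most $\tilde O(D+\delta)$.

On the facet, $f>\tilde f$ implies $yf\ge2$. Hence

$$\tilde f(1-y\tilde f)\le1/y-\tilde f\le1/y-f+(yf-1)^2/y,$$

and the second term is at most $2\delta$. Now $Q(f_0)\le2Q(\tilde f)+2\|\tilde f-f_0\|^2$ proves (5.2).

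(3) Let $\nu=\varphi e^{-U}$ be the density of $\xi=\xi_i$ under $\mu$, and define

$$\Delta_i=\int_{-\infty}^t\omega=\int_{-\infty}^t(t-a)U''(a)N(a)\,da=\mathbb E[U(t)-U(\xi)-(t-\xi)U'(\xi)].$$

By Chebyshev's inequality $\nu\ge1/8$ somewhere in $[-3,3]$. By logconcavity, $\nu\ge p$ on $[3,t]$ and the mode of $\nu$ is at least $-11$.

On $[t-1/t,t]$ we have $Z\ge1$ and $1/f_0=O(t)$. Since $Z(t)=y$, inequality (2.7) gives $\int_{t-1/t}^t\omega=\tilde O(r)Q(f_0)$. As $\omega$ is nondecreasing, the same estimate holds for $\int_{-4t}^t\omega$. To the left of the mode, (2.6) gives $\omega\le\nu$, so the rest of the integral is at most $\mu(\xi<-4t)\le r^{-10}$. By (5.1) and (5.2),

$$\sum_i\Delta_i=\tilde O(1/r).\tag{5.4}$$

(4) We need three consequences of (5.4). First, integration by parts and the monotonicity of $Z$ give

$$\begin{aligned}1-\operatorname{Var}_\mu\xi-py&=\operatorname{Cov}_\mu(\xi,U'(\xi))\\&=\int_{-\infty}^tU''(a)N(a)\big(\mathbb E\xi-\mathbb E[\xi\mid\xi\le a]\big)da\ \in[0,\Delta_i].\end{aligned}\tag{5.5}$$

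Second, $\mathbb EU'(\xi)=\beta_i-p$, and $\mathbb EU(\xi)\le0$ because $-\mathbb EU(\xi)$ is a relative entropy. The last expression for $\Delta_i$ and (5.5) give

$$\log(\varphi(t)/p)=U(t)\le\Delta_i+y\beta_i .$$

With step (1), this shows that $p_i=\varphi(t)(1+\tilde O(1/r))$ for every $i$. The identity $\varphi(t)\sum v_i=-b+\sum(\varphi(t)-p_i)v_i$ now proves the second part of (4.1).

Third, write the barycenter of $\sigma_i/p_i$ as $b+y_iv_i+e_i$, where $e_i\perp v_i$. We claim that $|e_i|^2\le2\Delta_i$. Let $K_a\subset v_i^\perp$ be the section of $K$ at $\xi_i=a$, with Gaussian barycenter $b(a)$. The logarithm $L(a,u)$ of the Gaussian measure of $K_a-u$ is jointly concave. By Jensen's inequality and this concavity,

$$L(t,0)+\langle u,b(t)\rangle-|u|^2/2\le L(t,u)\le L(a,0)+(t-a)\partial_aL(a,0)+\langle u,b(a)\rangle .$$

Here $L(\cdot,0)=-U+\text{const}$. Averaging over $a$ with density $\nu$ and taking $u=e_i$ proves the claim.

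Formula (2.3), with $a=v_i$ and $u=\xi_i-\mathbb E\xi_i$, gives

$$1-\operatorname{Var}_\mu\xi_i-p_iy_i=\sum_{j\ne i}p_j\rho_{ij}\big(y_j\rho_{ij}+\langle v_i,e_j\rangle\big).$$

Sum over $i$ and put $A^2=\sum_{i\ne j}\rho_{ij}^2$. By (5.4), (5.5) and the Cauchy–Schwarz inequality,

$$A^2/r\le\tilde O(1/r)+\tilde O(1/r)\,A\Big(r\sum|e_j|^2\Big)^{1/2}=\tilde O\big((1+A)/r\big).$$

Hence $A=\tilde O(1)$, and (4.1) holds.

(5) Lemma 4.1 with $V=\{0\}$ and a union bound give $F\ge g-\tilde O(1/r)$. Thus $G_{\{i\}}=Fp_i/\varphi(t)\ge g-\tilde O(1/r)$.

Let $\rho=\rho_{ij}>0$, and put

$$\xi^\circ=\frac{\xi_j-\rho\xi_i}{\sqrt{1-\rho^2}},\qquad a=t\sqrt{\frac{1-\rho}{1+\rho}} .$$

Given $\xi_i=t$, the variable $\xi^\circ$ is standard normal, and $\xi^\circ>a$ means $\xi_j>t$. Let $J$ be the set of indices that are ordinary for the span of $v_i,v_j$. Apply Lemma 4.1 to $J$, once given $\xi_i=t$, and once given also a value of $\xi^\circ$ in $(a,a+1]$. We obtain

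$$G_{\{i\}}\le g+\tilde O(1/r)-\tfrac14\big(\Phi(a+1)-\Phi(a)\big).$$

Therefore $\varphi(a)=\tilde O(\varphi(t))$, that is, $2\rho t^2/(1+\rho)=t^2-a^2=O(\log t)$. This is (4.2). □

**Theorem 5.2** *There is an $r_0$ with the following property. For $r\ge r_0$ and every $r\times r$ correlation matrix $R$, the function $F(z;R)$ is concave on $\{z\ge\tau_r\mathbf 1\}$, where $\tau_r$ is the mode of $\max_i\xi_i$ under $R^*$. More precisely,*

$$t_r=t(R^*)=\tau_r,\qquad t(R)<\tau_r\quad\text{for }R\ne R^*.$$

*Also $0\le\theta_r-\tau_r\le(\log r)^C/r^2$ for $r\ge r_0$, with an absolute constant $C$.*

**Proof:** The last assertion is (4.6). For the others we follow the usual pattern of stability arguments in extremal problems: we first locate an extremal matrix approximately and then compare it with modifications of itself.

Put $t=t_r$. By Lemma 2.1 and continuity there are $t^{(n)}\uparrow t$ and nonsingular $R^{(n)}$ with $\Lambda(t^{(n)}\mathbf 1;R^{(n)})>0$. We may assume that $R^{(n)}\to R$. Every $R$ with $t(R)=t_r$ is such a limit. It therefore suffices to prove that $R=R^*$ and $t=\tau_r$.

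By (4.6) and Lemma 5.1, the matrices $R^{(n)}$ (for large $n$) and $R$ are admissible. By Lemma 4.3, $\Lambda(\hat R)\ge-r^{-10}$. By the definition of $t_r$, every nonsingular matrix has $\Lambda\le0$.

(1) *The matrix $R$ is flat.* Since $H(\hat R)$ has positive off-diagonal entries, its largest eigenvalue has a positive eigenvector $h=\mathbf 1+k$ with $k\perp\mathbf 1$. In the notation of Lemma 4.2(b), applied to $\hat R$,

$$(gr\varphi(t)^2+\Lambda)k=H\mathbf 1-\Lambda\mathbf 1+Mk .$$

Taking maximum norms, we see that all components of $k$ are $\tilde O(1/r)$.

In this step let $v_j$ and $\rho_{jl}$ belong to $\hat R$. Fix $i$ and take, in one more dimension, a unit vector $v_0$ orthogonal to all $v_j$. Replace $v_i$ by $v_0$, and add $(v_i-v_0)/(r-1)$ to each other vector. This preserves $\sum v_j$. Then normalize the vectors, and call their Gram matrix $\bar R$.

Put $\varepsilon_j=|\rho_{ij}|/r+r^{-2}$ for $j\ne i$. The normalizing factors are $1+O(\varepsilon_j)$, and

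$$\sum\varepsilon_j=\tilde O(r^{-1/2}),\qquad\sum\varepsilon_j^2=\tilde O(r^{-2}).$$

Further, $\bar\rho_{ij}=O(1/r)$ and $\bar\rho_{jl}=\rho_{jl}+O(\varepsilon_j+\varepsilon_l)$ for $j,l\ne i$. Hence

$$\mathbf 1^T(\bar R-\hat R)\mathbf 1=\tilde O(r^{-1/2}),\qquad\sum_{j<l}|\bar\rho_{jl}-\rho_{jl}|=\tilde O(r^{1/2}).$$

By (4.1) and (4.4), the sum of $\kappa$ over the pairs not containing $i$ changes by $\tilde O(r^{-5/2})$. These estimates persist when $\bar R$ is replaced by $(1-r^{-30})\bar R+r^{-30}\mathrm{Id}$. After this replacement, (4.5) gives

$$r^{-10}|h|^2\ge h^T(H(\bar R)-H(\hat R))h\ge r^{-2}\sum_{j\ne i}\rho_{ij}^2-\tilde O(r^{-5/2}).$$

Thus all correlations are $\tilde O(r^{-1/4})$, and $R$ is flat. In particular $H$ is continuous at $R$, so $\Lambda(R)\ge0$.

(2) *Expansion about $R^*$.* Put

$$E=R-R^*,\qquad A^2=\sum_{i,j}E_{ij}^2,\qquad\eta=\mathbf 1^TE\mathbf 1=\mathbf 1^TR\mathbf 1,\qquad\gamma=-\Gamma(R^*).$$

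Then $0\le\eta=\tilde O(1)$ and $|E\mathbf 1|^2=|R\mathbf 1|^2=\tilde O(\eta)$. Since $t\ge\tau_r$, we have $0\le\gamma=\tilde O(r^{-2})$. Let $\Omega=\gamma+r^{-2}(\eta+A^2)$. We show that

$$\Gamma(R)\le-\Omega,\qquad r|H(R)\mathbf 1|^2\le\Omega/2.\tag{5.6}$$

The matrices $R^*+sE$, $0\le s\le1$, are flat. Consider a partial derivative of $F$ of order at most $6$ that involves a set $I$ of $n$ distinct variables. Repeated use of (2.2) writes it as the corresponding derivative of $\varphi_I$ times $G_I$, plus terms with further indices. Each further index is summed over at most $r$ values, carries a coefficient $O(r^{-1/5})$, and gains a factor $\tilde O(1/r)$ by Lemma 4.2(a). The derivative is therefore $\tilde O(r^{-n})$, and it differs from its value at $\mathrm{Id}$ by $\tilde O(r^{-n-1/5})$. The same holds for sums of such derivatives produced by applying $\partial_{\mathbf 1}$.

By symmetry and Lemma 4.2(c),

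$$\frac{d\Gamma}{ds}\Big|_{s=0}=\frac\eta2\big(q(0)+\tilde O(r^{-3})\big).$$

Let $c_n=\tilde O(r^{-n})$ be the value of $\partial_{\mathbf 1}^2\partial_i\partial_j\partial_k\partial_lF$ at $\mathrm{Id}$ when the pairs $\{i,j\},\{k,l\}$ contain $n$ indices together. A pair meets fewer than $2r$ other pairs and is disjoint from fewer than $r^2$. Applying Plackett's formula twice, we obtain

$$\begin{aligned}\frac{d^2\Gamma}{ds^2}={}&\frac{c_2A^2}2+c_3\big(|E\mathbf 1|^2-A^2\big)+c_4\Big(\frac{\eta^2}4-|E\mathbf 1|^2+\frac{A^2}2\Big)\\&+\tilde O(r^{-2-1/5}A^2).\end{aligned}$$

With $\chi=\varphi^2\Phi^{r-2}$ we have $\chi'/\chi=-t+\tilde O(1/r)$ and $\chi''/\chi=-2+\tilde O(1/r)$. Hence

$$c_2=(t^2\chi)''=\chi\,(2-6t^2+o(1)).$$

Both $r^2q(0)$ and $r^2c_2$ tend to $-\infty$. Taylor's formula now gives the first part of (5.6).

In the same way,

$$\frac d{ds}(H\mathbf 1)_k=\tilde O\Big(r^{-2}|(E\mathbf 1)_k|+r^{-3}\eta+r^{-2-1/5}\sum_j|E_{kj}|+r^{-3-1/5}\sum_{i,j}|E_{ij}|\Big).$$

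Since $H(R^*)\mathbf 1=-(\gamma/r)\mathbf 1$, we get

$$r|H(R)\mathbf 1|^2\le2\gamma^2+\tilde O(r^{-3}\eta+r^{-2-2/5}A^2).$$

This proves the second part of (5.6).

(3) *Conclusion.* Let $H=H(R)$. For $k\perp\mathbf 1$, Lemma 4.2(b) gives $k^THk\le-|k|^2/r$. By (5.6),

$$(\mathbf 1+k)^TH(\mathbf 1+k)\le\Gamma(R)+2|H\mathbf 1||k|-|k|^2/r\le\Gamma(R)+r|H\mathbf 1|^2\le-\Omega/2 .$$

If $\Omega>0$, then $H$ is negative definite, contrary to $\Lambda(R)\ge0$. So $A=0$ and $\gamma=0$, that is, $R=R^*$ and $t=\tau_r$. □

Since $\theta_r-\theta_{r-1}\sim1/(r\sqrt{2\log r})$, the threshold lies asymptotically at the upper end of the interval (1.3).

## 6 Convexity of the Approximate Problem

The approximations to (1.1) in Prékopa (1998) use the binomial moments

$$S_k(z)=\sum_{|I|=k}P(\xi_I\le z_I).$$

By Theorem 3.2, for $k\ge2$ the function $S_k$ is concave on $\{z\ge\theta_k\mathbf 1\}$, whatever $r$ and $R$ are. For $S_3$ it suffices that all $z_i\ge0.94$, in place of $\sqrt2$. For $S_2$ it suffices that all $z_i\ge0.543$, in place of $1$. The relaxed second order problem of that paper, whose probabilistic constraint reduces to $S_2(Tx)\ge p_0\binom r2$, is thus convex whenever $Tx\ge0.543\cdot\mathbf 1$ on $X$.

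The exact value of $t_r$ for $3\le r<r_0$ remains open; in that range we have only (1.3). The case $r=2$ shows that some restriction on $r$ is necessary in Theorem 5.2.
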